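# A Short Convexity Proof for the One-Step Estimator in Permuted Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the model $Y=\Pi^\natural XB^\natural+W$, where $\Pi^\natural$ is an unknown $n\times n$ permutation matrix and the columns of $B^\natural\in\mathbb R^{p\times m}$ are $k$-sparse. The main theorem of Zhang and Li (2023) states that one thresholding step and one linear assignment recover $\Pi^\natural$ at constant *signal-to-noise ratio* (SNR), even when $n\ll p$. We give a short proof with no leave-one-out construction. The assignment scores form a subgradient of a random convex function, and recovery follows from the mean and the Gaussian concentration of that function. The argument proves the whole theorem and removes a factor $\log n$ from its sample requirement.

## 1. Introduction

In record linkage and data de-anonymization, responses and covariates are observed without the correspondence between them. A standard model for this situation is

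$$Y=\Pi^\natural XB^\natural+W,$$

where $X$ and $Y$ are known, while the permutation $\Pi^\natural$, the signal $B^\natural$ and the noise $W$ are not. For sparse $B^\natural$, Zhang and Li (2023) keep the largest entry in each column of $X^\top Y$ and match the rows using this crude estimate of the signal. The difficulty in the analysis is that the retained positions depend discontinuously on the rows being matched.

**Related Works.** Unnikrishnan et al. (2015) and Pananjady et al. (2018) treat a single measurement vector. Zhang et al. (2022) show that multiple measurements lower the required SNR, and Zhang and Li (2020) introduce a one-step estimator for dense signals. Our subject is its sparse counterpart, Theorem 3 of Zhang and Li (2023). The only earlier proof we know is the original one, which resamples up to four terms of $X^\top Y$ for each pair of rows.

Controlling the derivative of a random convex function through its values is a classical idea in statistical mechanics (Griffiths, 1964; see also Auffinger and Chen, 2017, and Barbier et al., 2019, Lemma 4). We also use a Gaussian design bound of the kind found in Raskutti et al. (2011). From Zhang and Li (2023) we keep two elementary ideas: comparing scores row by row, and measuring the alignment of a thresholded column with the signal through an $\ell_\infty$ error. All of these steps are proved below.

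The **contributions** of this paper are the following.

- We reduce exact recovery to two estimates on one convex function. The proof has five lemmas and quotes two classical Gaussian inequalities. It never requires the retained positions to be stable, or to be independent of any row.
- We obtain the theorem under weaker assumptions. In particular, a constant multiple of $k\log^2(mnp)$ samples is enough.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{OP}}$ for the Frobenius and operator norms. The stable rank is $\mathsf{srank}(B)=\|B\|_{\mathrm F}^2/\|B\|_{\mathrm{OP}}^2$. Rows $B_{r,:}$ and columns $B_{:,\ell}$ are both treated as column vectors, and $e_i$ is a standard basis vector. The relation $a\lesssim b$ hides a constant factor. A maximum over the empty set is zero.

**Organizations.** Section 2 fixes the model. Section 3 states the estimator and the theorem and outlines the proof, and Section 4 concludes. Appendix A contains the complete proof, and Appendix B states the two quoted inequalities.

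## 2. Problem Formulation

We observe $X\in\mathbb R^{n\times p}$ and

$$Y=\Pi^\natural XB^\natural+W\in\mathbb R^{n\times m}. \tag{1}$$

The matrices $X$ and $W$ are independent, with i.i.d. $\mathsf N(0,1)$ and $\mathsf N(0,\sigma^2)$ entries, respectively. The signal $B^\natural\ne0$ is deterministic and has at most $k$ nonzero entries per column. The matrix $\Pi^\natural$ is a deterministic element of the set $\mathcal P_n$ of permutation matrices. It moves $h$ rows, so its trace is $n-h$. We put $\mathsf{SNR}=\|B^\natural\|_{\mathrm F}^2/(m\sigma^2)$ and allow $\sigma=0$.

## 3. Estimator Design

Let $\mathsf{thres}(\cdot)$ keep one entry of largest magnitude in each column and set the others to zero, with ties broken by any fixed rule. The permutation estimator of Zhang and Li (2023), which we leave unchanged, is

$$\Pi^{\mathrm{opt}}\in\operatorname{argmax}_{\Pi\in\mathcal P_n}\big\langle \Pi,\;Y\,\mathsf{thres}(X^\top Y)^\top X^\top\big\rangle. \tag{2}$$

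### 3.1. Main results

**Theorem 1.** *For all $c_0\in(0,1)$ and $c_1,c_2>0$ there is a constant $K$ with the following property. Suppose that $n\ge3$ and*

1. *$n\ge Kk\log^2(mnp)$;*
2. *$\mathsf{srank}(B^\natural)\ge Kk^2\log^2n$;*
3. *$h\le c_0n$;*
4. *$\mathsf{SNR}\ge c_1$.*

*Then, with probability at least $1-n^{-c_2}$, the matrix $\Pi^\natural$ is the unique maximizer in (2).*

**Discussion.** As Table 1 shows, the assumptions of Zhang and Li (2023, Theorem 3) imply ours for large $n$. Hence Theorem 1 contains their theorem.

*Table 1. Comparison of the two statements and proofs.*

| | Sample number | Stable rank | Lemmas proved |
|---|---|---|---|
| Zhang and Li (2023) | $\gg k(\log n)\log^2(mnp)$ | $\gg k^2\log^{2(1+\varepsilon_0)}n$ | 14 |
| Theorem 1 | $\ge Kk\log^2(mnp)$ | $\ge Kk^2\log^2n$ | 5 |

The new proof also avoids two steps of the original that need further justification. First, Lemmas 1, 2 and 4 there treat the thresholded resampled matrix as independent of the removed rows, although its support is computed from the full data. Second, Stage III there bounds $\log(mnp)/\sqrt n$ by $1/(k\sqrt{\log n})$, which asks for $n$ to be quadratic in $k$. Theorem 1 confirms the stated linear dependence.

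The same argument covers Corollary 1 of Zhang and Li (2023).

**Corollary 1.** *Suppose that $k\le n$ and $\|B^\natural_{:,\ell}\|_\infty\ge\varepsilon_1\|B^\natural_{:,\ell}\|$ for all $\ell$, where $\varepsilon_1>0$. Then Theorem 1 holds with $k$ replaced by $1$ in conditions 1 and 2, and with $K$ depending also on $\varepsilon_1$.*

### 3.2. Proof outline

Let $Z=\Pi^{\natural\top}Y$ be the correctly ordered responses. For any real $n\times n$ matrix $M$, define

$$A(M)=X^\top MZ,\qquad T(M)=\mathsf{thres}(A(M)),\qquad F(M)=\frac12\sum_{\ell=1}^m\|A(M)_{:,\ell}\|_\infty^2. \tag{3}$$

**Stage I.** The function $F$ is convex, and the scores in (2), suitably indexed, form a subgradient of $F$ at $\Pi^\natural$. It therefore suffices to find $s>0$ such that $F(M_{ij})<F(\Pi^\natural)$ for all $i\neq j$, where

$$M_{ij}=\Pi^\natural+s(e_j-e_i)e_i^\top. \tag{4}$$

**Stage II.** The mean of $F$ is computed one column at a time, so dependence between columns plays no role. Passing from $\Pi^\natural$ to $M_{ij}$ lowers the mean by about $s(n-h)\sum_\ell\|B^\natural_{:,\ell}\|_\infty^2$.

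**Stage III.** Unlike the scores, $F$ is locally Lipschitz in the data. Gaussian concentration shows that its fluctuations are smaller than this decrease when $s$ is a small multiple of $\sqrt{n/(k\log n)}$.

## 4. Conclusion

The operator $\mathsf{thres}$ is discontinuous, but it is a subgradient of a convex function. Working with that function replaces the leave-one-out analysis by one mean estimate and one gradient estimate. Both use the Gaussian design assumed in the theorem, and we make no claim about other designs.

## A. Proof of Theorem 1

### A.1. Notations

We drop the superscript $\natural$. Rescaling $Y$ does not affect (2), so assume $\|B\|_{\mathrm F}^2+m\sigma^2=1$. We have $Z=XB+\sigma\Xi$, where $\Xi$ is a standard Gaussian matrix independent of $X$. The rows of $Z$ are i.i.d. $\mathsf N(0,\Sigma)$ with $\Sigma=B^\top B+\sigma^2I$. Put

$$\beta_\ell=B_{:,\ell},\quad \mathcal S_\ell=\operatorname{supp}(\beta_\ell),\quad b_\ell=\|\beta_\ell\|_\infty,\quad b^2=\sum_\ell b_\ell^2,\quad \nu_\ell^2=\Sigma_{\ell\ell},\quad \kappa^2=\|\Sigma\|_{\mathrm{OP}}.$$

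Thus $\sum_\ell\nu_\ell^2=1$. Columns with $\nu_\ell=0$ contribute nothing, and we discard them.

Write $K=\delta^{-4}$, where $\delta\in(0,1/2]$ will be chosen last, and set

$$\lambda=\log n,\qquad L=\log(mnp),\qquad s=\delta\sqrt{n/(k\lambda)}.$$

The assumptions give $|\mathcal S_\ell|\le n$, $n\ge16$, and

$$L\le\delta^2\sqrt{\frac nk},\qquad \sqrt L\le s\le\sqrt{\frac n{k\lambda}},\qquad \kappa\le\frac{\delta^2}{k\lambda},\qquad p-k\ge k^2\lambda^2,\qquad b^2\gtrsim\frac1k. \tag{5}$$

The first two relations follow from condition 1 and $1\le\lambda\le L$. The next two follow from condition 2, because $\mathsf{srank}(B)\le\min(m,p)$ and hence $\kappa^2=\|B\|_{\mathrm{OP}}^2+\sigma^2\le1/\mathsf{srank}(B)$. The last follows from $kb^2\ge\|B\|_{\mathrm F}^2\ge c_1/(1+c_1)$.

For a random variable $U$ and a number $a\ge 0$, we write $U=\mathcal O(a)$ if

$$\|U\|_{L^{\gamma\lambda}}\le C_\gamma a\quad\text{for every }\gamma\ge2,$$

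where $C_\gamma$ depends only on $\gamma$ and $c_1$. By the inequalities of Hölder and Minkowski, two such bounds may be multiplied, and any number may be added or combined in $\ell_2$ norm. **No independence is needed for these rules.** Hidden constants never depend on $\delta$.

### A.2. Proof of Theorem 1

*Proof.* **Stage I.** Let $a,a'\in\mathbb R^p$, and let $r$ be the index kept by $\mathsf{thres}(a)$. Then

$$\tfrac12\|a'\|_\infty^2\ge\tfrac12(a'_r)^2\ge\tfrac12\|a\|_\infty^2+\langle\mathsf{thres}(a),a'-a\rangle. \tag{6}$$

Let $S=XT(\Pi)Z^\top$. Summing (6) over the columns gives

$$F(M_{ij})-F(\Pi)\ge\langle S,M_{ij}-\Pi\rangle=s(S_{ji}-S_{ii}).$$

For $P\in\mathcal P_n$, the objective in (2) at $\Pi P$ equals $\sum_{i,j}P_{ij}S_{ji}$. So if $F(M_{ij})<F(\Pi)$ for all $i\ne j$, then $P=I$ is the unique maximizer.

**Stage II.** By Lemma 1 and condition 3, for all $i\ne j$,

$$\mathbb EF(\Pi)-\mathbb EF(M_{ij})\ge(1-c_0-C\delta)\,snb^2.$$

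**Stage III.** Apply Lemma 2 and Markov's inequality with exponent $(c_2+2)\lambda$. For each pair $(i,j)$,

$$|F(M_{ij})-\mathbb EF(M_{ij})|\le C'\delta\,snb^2$$

except with probability $n^{-c_2-2}$, where $C'$ depends only on $c_1$ and $c_2$. This includes $M_{ii}=\Pi$. Take a union bound over the $n^2$ pairs, and choose $\delta$ with $(C+2C')\delta<1-c_0$. □

It remains to prove Lemmas 1 and 2. They use the supporting Lemmas 3–5, which rely only on Section A.1 and Appendix B. In every proof we fix $M=M_{ij}$ and abbreviate $A=A(M)$ and $T=T(M)$.

**Lemma 1.** *For $i\ne j$, we have $\mathbb EF(M_{ij})-\mathbb EF(\Pi)\le-s(n-h)b^2+C\delta\,snb^2$, where $C$ depends only on $c_1$.*

*Proof.* Fix $\ell$, and let $a=A_{:,\ell}$ and $t=T_{:,\ell}$. By Lemma 4, $a=(u^\top Mu)\beta_\ell+\|Mu\|\xi$, where the law of $(u,\xi)$ does not depend on $M$. Hence $a'=(u^\top\Pi u)\beta_\ell+\|u\|\xi$ has the law of $A(\Pi)_{:,\ell}$. By (6),

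$$\tfrac12\|a\|_\infty^2-\tfrac12\|a'\|_\infty^2\le s(u_j-u_i)u_i\,\langle t,\beta_\ell\rangle+(\|Mu\|-\|u\|)\,\langle t,\xi\rangle.$$

The variable $(u_j-u_i)u_i$ has mean $-1$ and $L^2$ norm $2$. By (10) and Cauchy–Schwarz, the first term has mean at most

$$-s(n-h)b_\ell^2+Cs\,b_\ell\nu_\ell\sqrt{nL}.$$

For the second term, (11) gives $\langle t,\xi\rangle=\mathcal O(nb_\ell\nu_\ell\sqrt\lambda+\nu_\ell^2\sqrt nL)$. Moreover,

$$\big|\|Mu\|-\|u\|\big|\le\frac{\big|\|Mu\|^2-\|u\|^2\big|}{\|u\|}=\frac{|2su_i\langle\Pi u,e_j-e_i\rangle+2s^2u_i^2|}{\|u\|}.$$

This has $L^2$ norm $\lesssim s^2/\sqrt n$, since $s\ge1$ and $\mathbb E\|u\|^{-4}=1/((n-2)(n-4))$. So the second term has mean $\lesssim s^2(b_\ell\nu_\ell\sqrt{n\lambda}+\nu_\ell^2L)$.

Now sum over $\ell$, using $\sum_\ell b_\ell\nu_\ell\le b$. By (5), the total error divided by $snb^2$ is at most a constant times

$$\sqrt{\frac{kL}n}+s\sqrt{\frac{k\lambda}n}+\frac{skL}n\le\delta^2+\delta+\delta^3.\qquad\square$$

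**Lemma 2.** *For all $i,j$, we have $F(M_{ij})-\mathbb EF(M_{ij})=\mathcal O(\delta\,snb^2)$.*

*Proof.* As a function of $(X,\Xi)$, the quantity $F(M)$ is a maximum of finitely many polynomials. It is therefore locally Lipschitz, and almost everywhere

$$dF=\langle T,dA\rangle=\langle MZT^\top,dX\rangle+\langle M^\top XT,\;dX\,B+\sigma\,d\Xi\rangle.$$

Consequently,

$$\|\nabla F\|\le\kappa\|M^\top XT\|_{\mathrm F}+\|ZT^\top\|_{\mathrm F}+2s\|T\|_{\mathrm{OP}}\|Z_{i,:}\|. \tag{7}$$

**Step I.** The column $T_{:,\ell}$ has at most one nonzero entry, so $\|M^\top XT_{:,\ell}\|=|\langle T_{:,\ell},v\rangle|$ with $v_r=\|M^\top X_{:,r}\|$. Lemma 3(b) and (5) give $\max_{r\in\mathcal S_\ell}v_r=\mathcal O(\sqrt n)$ and $\|v\|_\infty=\mathcal O(\sqrt{nL})$. By (11) and (5),

$$\|M^\top XT\|_{\mathrm F}=\mathcal O(n^{3/2}b+nL)=\mathcal O(n^{3/2}b).$$

Taking instead $v=(1,\dots,1)$ gives $\|T\|_{\mathrm F}=\mathcal O(nb+\sqrt{nL})=\mathcal O(nb)$.

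**Step II.** For $w\in\mathbb R^m$, put

$$N(w)=\sqrt n\,\kappa\|w\|+\sqrt L\sum_\ell\nu_\ell|w_\ell|,\qquad \Lambda=\sup_{N(w)\le1}\|Zw\|.$$

Lemma 7 gives $\mathbb E\Lambda\lesssim1+L^{-1/2}\,\mathbb E\max_\ell|Z_{1\ell}|/\nu_\ell\lesssim1$. If we write $Z=G\Sigma^{1/2}$ with $G$ standard Gaussian, then $\Lambda$ is $n^{-1/2}$-Lipschitz in $G$. Hence $\Lambda=\mathcal O(1)$ by (13).

The rows of $T$ have disjoint supports, so Cauchy–Schwarz gives

$$\sum_r\Big(\sum_\ell\nu_\ell|T_{r\ell}|\Big)^2\le\sum_r\|T_{r,:}\|^2\sum_{\ell:\,T_{r\ell}\ne0}\nu_\ell^2\le\|T\|_{\mathrm{OP}}^2.$$

Applying $\|Zw\|\le\Lambda N(w)$ to each row of $T$, we obtain

$$\|ZT^\top\|_{\mathrm F}\le\Lambda\big(\sqrt n\,\kappa\|T\|_{\mathrm F}+\sqrt L\,\|T\|_{\mathrm{OP}}\big).$$

**Step III.** We have $\sqrt L\le s$ and, by (13), $\|Z_{i,:}\|=\mathcal O(1+\kappa\sqrt\lambda)=\mathcal O(1)$. Inserting the preceding bounds and Lemma 5 into (7) yields

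$$\|\nabla F\|=\mathcal O\big(n^{3/2}\kappa b+sn\kappa+s\sqrt{nL/k}\big).$$

By Lemma 6, $F-\mathbb EF$ obeys the same bound multiplied by $\sqrt\lambda$. By (5), that product divided by $snb^2$ is at most a constant times

$$\frac{k\lambda\kappa}{\delta}+k\sqrt\lambda\,\kappa+\sqrt{\frac{kL\lambda}n}\le\delta+2\delta^2.\qquad\square$$

### A.3. Supporting Lemmas

**Lemma 3.** *Let $Q$ be $M_{ij}$ or its transpose.*

*(a) Let $u\sim\mathsf N(0,I_n)$, and suppose that the matrix $[u,R]$ has i.i.d. centered Gaussian rows. Put $\theta=\mathbb E\,u_1R_{1,:}$ and $\Gamma=\operatorname{Cov}(R_{1,:})$. Then*

$$R^\top Qu=(u^\top Qu)\,\theta+\|Qu\|\,\xi,$$

*where $\xi\sim\mathsf N(0,\Gamma-\theta\theta^\top)$ is independent of $u$.*

*(b) Let $u^{(1)},\dots,u^{(J)}$ each have law $\mathsf N(0,I_n)$, where $J\le p$, and put $H=\log(nJ)$. Then*

$$\max_r\big|\|Qu^{(r)}\|-\sqrt n\big|=\mathcal O(s\sqrt H),\qquad \max_r\big|u^{(r)\top}Qu^{(r)}-(n-h)\big|=\mathcal O(\sqrt{nH}+sH). \tag{8}$$

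*Proof.* (a) The matrix $R-u\theta^\top$ is uncorrelated with $u$, hence independent of it. Its rows are i.i.d. $\mathsf N(0,\Gamma-\theta\theta^\top)$. Given $u$, the vector $\xi=(R-u\theta^\top)^\top Qu/\|Qu\|$ therefore has this same law.

(b) We have $|\|Qu\|-\|u\||\le2s\|u\|_\infty$ and $|u^\top Qu-u^\top\Pi u|\le2s\|u\|_\infty^2$. By (13) and $|\mathbb E\|u\|-\sqrt n|\le1$, both $\max_r\|u^{(r)}\|_\infty$ and $\max_r|\|u^{(r)}\|-\sqrt n|$ are $\mathcal O(\sqrt H)$.

The form $u^\top\Pi u$ has mean $n-h$ and gradient norm at most $2\|u\|$. For $q=\gamma H\le\gamma n$, Lemma 6 bounds its centered $L^q$ norm by $C_\gamma\sqrt{nH}$. Taking the maximum over $r$ costs a factor $J^{1/q}\le e$. □

**Lemma 4.** *Let $a=A_{:,\ell}$ and $t=T_{:,\ell}$. There are independent vectors $u\sim\mathsf N(0,I_n)$ and $\xi\sim\mathsf N(0,\nu_\ell^2I_p-\beta_\ell\beta_\ell^\top)$ such that*

$$a=(u^\top Mu)\beta_\ell+\|Mu\|\,\xi. \tag{9}$$

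*The error $\epsilon=\|a-(n-h)\beta_\ell\|_\infty$ is $\mathcal O(\nu_\ell\sqrt{nL})$, and*

$$|\langle t,\beta_\ell\rangle-(n-h)b_\ell^2|\le5b_\ell\,\epsilon, \tag{10}$$

$$|\langle t,v\rangle|\le nb_\ell\max_{r\in\mathcal S_\ell}|v_r|+\epsilon\|v\|_\infty\quad\text{for all }v\in\mathbb R^p. \tag{11}$$

*Both inequalities hold pointwise, so $v$ may depend on the data.*

*Proof.* Lemma 3(a) with $u=Z_{:,\ell}/\nu_\ell$ and $R=\nu_\ell X$ gives (9). By (8) with $J=1$ and (5), we have $u^\top Mu=n-h+\mathcal O(\sqrt{n\lambda})$ and $\|Mu\|=\mathcal O(\sqrt n)$. Since $b_\ell\le\nu_\ell$ and $\|\xi\|_\infty=\mathcal O(\nu_\ell\sqrt L)$, the bound on $\epsilon$ follows.

Write $t=a_re_r$. Then $|a_r-(n-h)B_{r\ell}|\le\epsilon$, which gives (11). The maximality of $|a_r|$ gives $(n-h)(b_\ell-|B_{r\ell}|)\le2\epsilon$, and hence

$$0\le(n-h)(b_\ell^2-B_{r\ell}^2)\le4b_\ell\epsilon.$$

Together with $|a_rB_{r\ell}-(n-h)B_{r\ell}^2|\le b_\ell\epsilon$, this proves (10). □

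**Lemma 5.** *We have $\|T\|_{\mathrm{OP}}=\mathcal O\big(n\kappa+\sqrt{nL/k}\big)$.*

*Proof.* We use a level that column maxima almost always exceed, but that a given noise entry rarely reaches. Put $\bar A=A/\sqrt n$ and $\tau=\frac13\sqrt{2\log k}$, and define the $1$-Lipschitz function

$$f(w)=\Big(\sum_\ell(|w_\ell|-3\tau\nu_\ell)_+^2\Big)^{1/2}.$$

The rows of $T$ have disjoint supports, so $\|T\|_{\mathrm{OP}}=\max_r\|T_{r,:}\|$. For each retained entry, apply the identity $x=4(x-3\tau\nu_\ell)+3(4\tau\nu_\ell-x)$ to $x=|\bar A_{r\ell}|=\|\bar A_{:,\ell}\|_\infty$. This gives

$$\frac{\|T\|_{\mathrm{OP}}}{\sqrt n}\le4\max_rf(\bar A_{r,:})+3\Big(\sum_\ell\big(4\tau\nu_\ell-\|\bar A_{:,\ell}\|_\infty\big)_+^2\Big)^{1/2}. \tag{12}$$

**Step I: rows.** Apply Lemma 3(a) with $u=X_{:,r}$, $R=Z$ and $Q=M^\top$. We get

$$A_{r,:}=(u^\top Mu)B_{r,:}+\|M^\top u\|\,\xi^{(r)},$$

where $\xi^{(r)}$ is centered Gaussian with covariance $\preceq\Sigma$. By (13), $\max_r\|\xi^{(r)}\|=\mathcal O(1+\kappa\sqrt L)$. Using $\|B_{r,:}\|\le\kappa$, (8) with $J=p$, and (5), we find

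$$\max_r\|\bar A_{r,:}-\xi^{(r)}\|=\mathcal O\big(\sqrt n\,\kappa+\sqrt{L/k}\,(1+\kappa\sqrt L)\big)=\mathcal O\big(\sqrt n\,\kappa+\sqrt{L/k}\big).$$

For $g\sim\mathsf N(0,1)$ we have $\mathbb E(|g|-3\tau)_+^2\le e^{-9\tau^2/2}=1/k$. Thus $\mathbb Ef(\xi^{(r)})\le k^{-1/2}$, and (13) gives $\max_rf(\xi^{(r)})=\mathcal O(k^{-1/2}+\kappa\sqrt L)$. The first term in (12) is therefore $\mathcal O(\sqrt n\,\kappa+\sqrt{L/k})$.

**Step II: columns.** Fix $\ell$, take $(u,\xi)$ from (9), and put $\zeta=\max_{r\notin\mathcal S_\ell}|\xi_r|/\nu_\ell$. Then $\zeta=\mathcal O(\sqrt L)$. By (8) with $J=1$ and (5),

$$\frac{\|\bar A_{:,\ell}\|_\infty}{\nu_\ell}\ge\frac{\|Mu\|}{\sqrt n}\,\zeta=\zeta+\mathcal O(\sqrt{L/k}).$$

The variables $\xi_r/\nu_\ell$ with $r\notin\mathcal S_\ell$ are i.i.d. standard normal, and by (5) there are at least $k^2\lambda^2$ of them. Since

$$\mathbb P(|g|\ge4\tau)\gtrsim\frac{k^{-16/9}}{1+4\tau}\gtrsim k^{-1.9},$$

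we have $\mathbb P(\zeta<4\tau)\le\exp(-ck^{0.1}\lambda^2)$ for an absolute constant $c>0$. Hence

$$\|(4\tau-\zeta)_+\|_{L^{\gamma\lambda}}\le4\tau\exp(-ck^{0.1}/\gamma)\le C_\gamma k^{-1/2}.$$

It follows that $(4\tau\nu_\ell-\|\bar A_{:,\ell}\|_\infty)_+=\mathcal O(\nu_\ell\sqrt{L/k})$. The second term in (12) is therefore $\mathcal O(\sqrt{L/k})$. □

### A.4. Proof of Corollary 1

The extra assumption gives $b\gtrsim1$, with constants now depending on $\varepsilon_1$. Repeat the proof with $k$ replaced by $1$ in $s$, $\tau$ and (5). Apart from the lower bound on $b$, sparsity was used in only two ways. The first was $|\mathcal S_\ell|\le n$, which still holds. The second was Step II of Lemma 5, which is now unnecessary because $\tau=0$ makes the second term in (12) vanish. □

## B. Useful Facts

**Lemma 6** (Maurey–Pisier inequality; Pisier, 1986, Theorem 2.2, applied to $|\cdot|^q$)**.** *Let $g$ be a standard Gaussian vector, and let $f$ be locally Lipschitz with $f(g)$ integrable. For $q\ge2$,*

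$$\|f(g)-\mathbb Ef(g)\|_{L^q}\le\frac\pi2\sqrt q\,\big(\mathbb E\|\nabla f(g)\|^q\big)^{1/q}.$$

In particular, suppose that each of $U_1,\dots,U_J$ is an $\omega$-Lipschitz function of a standard Gaussian vector. Whatever their joint law, taking $q=\gamma\log(nJ)$ and using $J^{1/q}\le e$ gives

$$\max_{r\le J}|U_r-\mathbb EU_r|=\mathcal O\big(\omega\sqrt{\log(nJ)}\big). \tag{13}$$

This also supplies the upper bounds on Gaussian maxima used above.

**Lemma 7** (Chevet's inequality; Vershynin, 2018, Theorem 8.7.1)**.** *Let $Z$ have $n$ i.i.d. $\mathsf N(0,\Sigma)$ rows, and let $\mathcal K\subset\mathbb R^m$ be bounded. Then, with an absolute constant,*

$$\mathbb E\sup_{w\in\mathcal K}\|Zw\|\lesssim\sqrt n\,\sup_{w\in\mathcal K}\|\Sigma^{1/2}w\|+\mathbb E\sup_{w\in\mathcal K}\langle Z_{1,:},w\rangle.$$
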